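# Can the Bandwidth of Bayesian Smoothed Quantile Regression Be Learned?

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian smoothed quantile regression (BSQR) normalizes a kernel-smoothed check loss into a density, so its scale $\theta$ and bandwidth $h$ become parameters that the data could choose. We determine what the data choose in linear models whose errors have a positive Lipschitz density and a finite mean. For the scale, let $r(\tau)$ be the limiting ratio of sampling variance to posterior variance when $\theta$ has a prior. Its risk-weighted average over quantile levels equals exactly 2 for every error law. For the bandwidth, the same ratio determines the posterior. Under an identification condition, $h$ has order $n^{-1/2}$ if $r<1$ and order $n^{-1/3}$, with a random limit density, if $r=1$. It stays away from zero if $r>1$. Every error law has a set of levels of positive measure at which every kernel and every fixed prior on $h$ give an inconsistent posterior. Cross-validation behaves differently: at levels with nonzero smoothing bias it selects a random bandwidth of order $n^{-2/7}$, whose limit law we derive. This is small enough for valid first-order inference, but larger than the optimal order $n^{-1/3}$.

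## 1 Introduction

Quantile regression (Koenker & Bassett, 1978) usually enters Bayesian analysis through the asymmetric Laplace distribution (ALD) of Yu and Moyeed (2001). The resulting posterior is consistent under misspecification, also when its scale has a prior (Sriram et al., 2013). Its variance generally differs from the sampling variance (Sriram, 2015; Yang et al., 2016).

Liu, Li and Pang (2025) replace the check loss by its convolution with a kernel (Fernandes et al., 2021; He et al., 2023) and normalize the result into a likelihood. Their Bernstein–von Mises theorem takes a fixed scale and a deterministic bandwidth in the window
$$n^{-1/2}\ll h\ll n^{-1/4}. \tag{1}$$
Their implementation puts a prior on the scale and cross-validates the bandwidth, and they leave a prior on $h$ for future work. Because the normalizing constant depends on $h$, the likelihood does carry information about the bandwidth. We ask where that information leads. Does a learned bandwidth fall in the window (1), and does the posterior still find the quantile?

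Earlier work treats neighboring questions. Zheng et al. (2021) estimate the shape of the quantile Huber loss through its normalizing constant, and Soomro et al. (2023) sample a related robustness parameter. Both concentrate on computation. It is known that changing the ALD can move the target (Komunjer, 2005). Most recently, Han et al. (2026) construct an error law that displaces the intercept of a heavy-tailed working likelihood, and Rawat et al. (2026) compute such displacements for power-asymmetric likelihoods. For smoothed quantile regression with a second-order kernel, the best deterministic bandwidth has order $n^{-1/3}$ (Kaplan & Sun, 2017; Fernandes et al., 2021). We know of no limit theory for a bandwidth selected by the BSQR likelihood or by cross-validation in this model.

Our contributions concern three ways of learning from the data.

For the scale, we find the direction and size of the known variance mismatch. Averaged over levels with the check risk as weight, the sampling variance is exactly twice the posterior variance. For log-concave errors the credible intervals undercover at every level at which the ALD is misspecified.

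For a prior on the bandwidth, we show that the likelihood favors a small amount of smoothing over none when these intervals undercover, and disfavors it when they overcover. We derive the limiting posterior in the overcovering and critical cases. We then prove inconsistency for *every* error law in our class, at levels that depend on neither the kernel nor the prior.

For cross-validation, we obtain the rate $n^{-2/7}$ and the limit distribution. This rule does fall in the window (1).

Section 2 sets out the framework. Sections 3, 4 and 5 treat the scale, the bandwidth posterior and cross-validation. Section 6 concludes, and Appendix A contains the proofs.

## 2 The BSQR framework with unknown bandwidth

### 2.1 The smoothed likelihood

We observe i.i.d. pairs with $y_i=x_i^\top\gamma+u_i$. The first coordinate of $x_i\in\mathbb R^d$ is 1, and $u_i$ is independent of $x_i$ with distribution function $F$ and density $f$. For a level $\tau\in(0,1)$, put
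$$q=F^{-1}(\tau),\qquad f_0=f(q),\qquad \omega=\tau(1-\tau),\qquad \iota=(1,0,\dots,0)^\top .$$
The true coefficient is $\beta_0=\gamma+q\iota$. Write $e_i(\beta)=y_i-x_i^\top\beta$ and $\varepsilon_i=e_i(\beta_0)$.

Let $\psi_\tau(e)=\tau-\mathbb I(e<0)$ and $\rho_\tau(e)=e\psi_\tau(e)$. Let $V$ have the kernel density $K$, and put $\mu_k=\mathbb E|V|^k$. The smoothed loss and the BSQR density are
$$L_h(e)=\mathbb E\rho_\tau(e-hV),\qquad f_{\rm SQR}(e;\theta,h)=\frac{\exp\{-\theta L_h(e)\}}{Z(\theta,h)},$$
where $Z$ is the normalizing constant. The value $h=0$ gives the ALD. Let $\hat\beta_h$ minimize $\sum_iL_h(e_i(\beta))$, so that $\hat\beta_0$ is the ordinary quantile regression estimator.

For $\eta=(\beta,\theta,h)$, define
$$M_n(\eta)=\frac\theta n\sum_{i=1}^nL_h(e_i(\beta))+\log Z(\theta,h),\qquad M(\eta)=\mathbb EM_n(\eta).$$
The posterior $\Pi_n$ is proportional to $e^{-nM_n}$ times the prior.

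Let $F_h$, $f_h$ and $q(h)$ be the distribution function, density and $\tau$-quantile of $u+hV$. For fixed $(\theta,h)$, the unique minimizer of $M$ is $\beta_h=\gamma+q(h)\iota$.

### 2.2 Regularity conditions and the variance ratio

**Assumption 1 (Regularity conditions).** The following hold throughout.

- **(A1) Covariates.** $x$ is bounded and $\Sigma=\mathbb Exx^\top$ is positive definite.
- **(A2) Errors.** $f$ is positive and Lipschitz on $\mathbb R$, and $\mathbb E|u|<\infty$.
- **(A3) Kernel.** $K$ is a bounded symmetric density with $\mu_4<\infty$. It is positive and continuous on an open interval, possibly $\mathbb R$, and zero outside it.
- **(A4) Prior for $(\beta,\theta)$.** It is proper, with a positive continuous density on $\mathbb R^d\times(0,\infty)$.
- **(A5) Prior for $h$.** When $h$ is random, it has an independent prior $Q_n$ on $(0,\infty)$. The $Q_n$ have a common closed support $\mathcal H\subset[0,\infty)$, and $\log Q_n(O)=o(n)$ for every open set $O$ meeting $\mathcal H$.

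Condition (A3) covers the Gaussian, uniform, Epanechnikov and triangular kernels. Condition (A5) covers every fixed proper prior. It also covers half-normal priors whose scale shrinks at any rate in the window (1).

Define
$$R(\tau)=\mathbb E\rho_\tau(\varepsilon),\qquad \theta_0=\frac1{R(\tau)},\qquad r(\tau)=\frac{\tau(1-\tau)}{f_0R(\tau)} .$$
The point $\eta_0=(\beta_0,\theta_0,0)$ uniquely minimizes $M$ on $\{h=0\}$. The calibrated scale of Liu et al. is $\theta^*=f_0/\omega$, so $r=\theta_0/\theta^*$.

Two Gaussian processes appear in the limits. With $W$ a two-sided standard Brownian motion and $t\ge0$, they are
$$\mathbb W(t)=\int W(tv)K(v)\,dv,\qquad \mathbb B(t)=\int\Big\{\int_0^{tv}W(s)\,ds\Big\}K(v)\,dv .$$

## 3 Learning the scale: A conservation law

The first result identifies $r$ as the ratio of sampling variance to posterior variance. It is a routine extension of quasi-posterior theory (Chernozhukov & Hong, 2003) to a data-dependent bandwidth.

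**Proposition 1 (Coverage with a learned scale).** *Plug in any bandwidth $\tilde h=o_P(n^{-1/4})$, including zero. The posterior law of $\sqrt n(\beta-\hat\beta_0)$ converges in total variation, in probability, to $\mathcal N(0,(\theta_0f_0\Sigma)^{-1})$. The equal-tailed $(1-\alpha)$ credible interval for any nonzero linear contrast has limiting coverage*
$$2\Phi\big(z_{1-\alpha/2}/\sqrt{r(\tau)}\big)-1 .$$
*If $\theta$ is instead fixed at a consistent estimator of $\theta^*$, the limiting coverage is $1-\alpha$.*

**Theorem 1 (Distribution-free miscalibration).**

1. *For every error law satisfying (A2),*
$$\int_0^1r(\tau)R(\tau)\,d\tau=2\int_0^1R(\tau)\,d\tau .$$
2. *If $f$ is log-concave, then $r(\tau)\ge1$ for every $\tau$. Equality holds at $\tau$ only if $f$ is an ALD density with asymmetry $\tau$.*
3. *For every error law satisfying (A2), $r$ is unbounded near 0 and near 1.*

Both results are proved in Appendix A.2.

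Thus no error law in our class makes the learned scale correct at all levels. A ratio of 2 turns a nominal 95% interval into an 83.4% interval. For normal errors, $r(\tau)=\tau(1-\tau)/\phi(\Phi^{-1}(\tau))^2$, which gives the following limits.

| $\tau$ | 0.50 | 0.25 | 0.05 | 0.01 |
|---|---|---|---|---|
| $r(\tau)$ | 1.57 | 1.86 | 4.47 | 13.9 |
| Coverage of a 95% interval | 0.88 | 0.85 | 0.65 | 0.40 |

**Remark 1 (Origin of the factor two).** The integral in part 1 is a form of the classical identity between the quantile and threshold representations of the continuous ranked probability score (Gneiting & Ranjan, 2011). We have not seen its consequence for posterior variances noted. Since $\tilde h=0$ is allowed, the result also applies to the usual ALD posterior with a prior on its scale.

## 4 Learning the bandwidth from the likelihood

### 4.1 Three regimes for the bandwidth posterior

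Smoothing raises the loss and lowers the normalizing constant. Lemma 3 shows that the net effect is
$$M(\beta_0,\theta_0,h)-M(\eta_0)=c_2h^2+o(h^2),\qquad c_2=\tfrac12\mu_2\theta_0f_0\{1-r(\tau)\}. \tag{2}$$
The sign of $c_2$ does not depend on the kernel. The likelihood uses $h$ to lower the peak of the fitted density whenever that peak, $\omega\theta_0$, exceeds $f_0$.

**Assumption 2 (Regularity for boundary limits).**

- **(A6) Prior near zero.** $Q_n$ does not depend on $n$ and has bounded support. It has a density asymptotic to $Ch^{a-1}$ as $h\downarrow0$, for some $a,C>0$.
- **(A7) Identification.** $\eta_0$ is the only minimizer of $M$ with $h\in\mathcal H$.

Put $D(v)=\mathbb E(V-|v|)_+$.

**Theorem 2 (Trichotomy).**

1. *If $r(\tau)>1$, there are $\delta,c>0$ such that, almost surely, $\Pi_n(h\le\delta)\le e^{-cn}$ for all large $n$.*
2. *If $r(\tau)<1$ and Assumption 2 holds, the posterior law of $nh^2$ converges in total variation, in probability, to the Gamma law with shape $a/2$ and rate $c_2$.*
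3. *Let $r(\tau)=1$ and let Assumption 2 hold. Suppose that $\mathbb E|u|^{3/2}<\infty$ and that $f$ has one-sided derivatives at $q$ with $\Delta=f'_+(q)-f'_-(q)\ge-\theta_0f_0$. Then the posterior density of $n^{1/3}h$ converges in distribution, in $L^1(0,\infty)$, to the random density proportional to*
$$t^{a-1}\exp\big\{\theta_0\sqrt{f_0}\,\mathbb B(t)-c_3t^3\big\},\qquad c_3=\frac{\theta_0^2f_0}2\int D^2+\frac{\theta_0\mu_3}{12}(\Delta+\theta_0f_0).$$

*In cases 2 and 3, the posterior of $\beta$ has the normal limit of Proposition 1.*

The condition on $\Delta$ holds when $f$ is differentiable at $q$. It holds with equality for ALD errors.

**Proposition 2 (Sufficient conditions for identification).** *Condition (A7) holds in each of the following cases.*

1. *The error law is as in case 2 or 3 of Theorem 2, and $\sup\mathcal H$ is small enough.*
2. *$\mathbb Eg(\varepsilon)\ge\mathbb Eg(A)$ for all convex Lipschitz $g$, where $A$ has density $f_{\rm SQR}(\cdot;\theta_0,0)$. This includes scale mixtures of the ALD with asymmetry $\tau$.*
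3. *$\tau=1/2$ and the errors are Student $t_\nu$ with $1<\nu\le2$.*

*For Student errors, $r(1/2)-1$ has the sign of $\nu-2$.*

The proofs are in Appendix A.3.

**Remark 2 (The admissible window).** Median regression with Student errors displays all three regimes under (A6). The bandwidth has order $n^{-1/2}$ for $\nu<2$, order $n^{-1/3}$ for $\nu=2$, and order one for $\nu>2$. In general, under (A6), the posterior can concentrate in the window (1) only if $r(\tau)=1$. This does not need (A7): if $r<1$, condition on a small interval $\{h\le\bar h\}$ and apply Proposition 2(1).

### 4.2 Posterior inconsistency

A bandwidth that stays positive could still leave the quantile unchanged by coincidence. The following definition rules this out for all kernels at once. Call a level $\tau<1/2$ *one-sided* if
$$F(q+t)+F(q-t)>2\tau\qquad\text{for all }t>0 .$$
For $\tau>1/2$, reverse the inequality. Let $\mathcal T_F$ be the set of one-sided levels with $r(\tau)>1$. It depends only on $F$.

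**Theorem 3 (Inconsistency for every error law).**

1. *For every $F$ satisfying (A2), $\mathcal T_F$ has positive Lebesgue measure in every neighborhood of 0 and of 1.*
2. *If $f$ is symmetric and log-concave with a unique mode, then $\mathcal T_F=(0,1)\setminus\{1/2\}$.*
3. *Let $\tau\in\mathcal T_F$ with $\tau<1/2$. For every kernel and prior satisfying (A3)–(A5), there are $\delta,c>0$ such that, almost surely,*
$$\Pi_n\big(\iota^\top\beta\ge\iota^\top\beta_0-\delta\big)\le e^{-cn}\qquad\text{for all large }n .$$
4. *If the errors are normal, $\tau<1/2$ and $\mathcal H$ is unbounded, then $\Pi_n(\iota^\top\beta\ge-B)\to0$ almost surely for every $B$.*

*For $\tau>1/2$, parts 3 and 4 hold with the directions reversed.*

For example, with standard normal data and an exponential prior on $h$, the posterior for the lower quartile escapes to $-\infty$. The same happens with a half-normal prior on $h$ whose scale has the optimal order $n^{-1/3}$.

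The density $f_{\rm SQR}$ does not generally have $\tau$-quantile zero. One might therefore hope to restore consistency by reporting the quantile of the fitted density. No correction of that kind works.

**Proposition 3 (Recentering does not help).** *Let $r(\tau)>1$ and let $\mathcal H$ be bounded. Arbitrarily close to $f$ in $L^1$, there are two densities satisfying (A2) that have different $\tau$-quantiles and under which $\Pi_n$ converges to the same point mass. Hence no continuous function of $(\beta,\theta,h)$ is consistent for the true intercept under both.*

Theorem 3 and Proposition 3 are proved in Appendix A.4.

## 5 Learning the bandwidth by cross-validation

Fix $J\ge2$ and $\bar h>0$, and split the sample into folds $I_1,\dots,I_J$ of equal size. Let $\hat\beta_h^{(-j)}$ be any minimizer of the smoothed loss outside $I_j$, that is, a posterior mode under a flat prior. Put
$$\mathrm{CV}(h)=\sum_{j=1}^J\sum_{i\in I_j}\rho_\tau\big(e_i(\hat\beta_h^{(-j)})\big).$$
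Let $\hat h$ minimize $\mathrm{CV}$ over $[0,\bar h]$ to within $1/n$.

**Theorem 4 (Limit law of the cross-validated bandwidth).** *Suppose that $f'(q)$ exists and is nonzero, and that $q(h)\ne q$ for $0<h\le\bar h$. Put $\kappa=\mu_2f'(q)/(2f_0)$. Then*
$$n^{2/7}\hat h\ \xrightarrow{d}\ \Big\{\frac{4J^2\,\tau(1-\tau)\,\chi^2_{d(J-1)}}{(J-1)^4f_0^3\kappa^4}\Big\}^{1/7}\ \operatorname*{argmin}_{t\ge0}\{\mathbb W(t)+t^4\},$$
*where the chi-squared variable is independent of $\mathbb W$. The minimizer is almost surely unique and positive. Moreover,*
$$\hat\beta_{\hat h}-\hat\beta_0=-\kappa\hat h^2\iota+o_P(n^{-4/7}).$$

The proof is in Appendix A.5. The condition $q(h)\ne q$ holds at every one-sided level. When $f'(q)\ne0$, it also holds for all sufficiently small $\bar h$.

**Remark 3 (Why the exponent is 2/7).** The optimal bandwidth balances a bias cost of order $nh^4$ against a variance gain of order $h$. In $\mathrm{CV}(h)$, that gain is hidden by noise of order $\sqrt h$. The rule balances $nh^4$ against $\sqrt h$ instead. The leading effect of the selected smoothing is then a bias of order $n^{-4/7}$.

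**Remark 4 (A valid procedure).** Since $\hat h=o_P(n^{-1/4})$, Proposition 1 applies. Cross-validating $h$ and fixing $\theta$ at a consistent estimator of $\theta^*$ gives nominal limiting coverage. The search must reach small bandwidths. A fixed set of multiples of Silverman's rule, as used by Liu et al., has order $n^{-1/5}$ and lies outside (1).

**Remark 5 (Related limits).** Maillard (2021) approximates cross-validation in density estimation by a convex drift plus a time-changed Brownian motion. Dæhlen et al. (2026) study tuned parametric estimators under smoothness conditions. Here the tuning parameter approaches a boundary at which the loss is not differentiable, and we use the argmax method of Kim and Pollard (1990).

## 6 Discussion

The BSQR likelihood uses its bandwidth to fit the shape of the error density. Near $h=0$ it asks for more smoothing when the learned scale is too large, and Theorem 1 shows that every error law has such levels. A prior on $h$ can therefore turn undercoverage into inconsistency. Cross-validation of the check loss avoids this under the conditions of Theorem 4, although it oversmooths.

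Our results are asymptotic, with fixed dimension and errors independent of the covariates. In this model smoothing displaces only the intercept, which shifts every fitted conditional quantile. We do not treat heteroscedastic designs, a growing number of folds, or cross-validation at levels with $f'(q)=0$. Theorem 4 is a distributional limit and does not give an expansion of the mean squared error.

## Appendix A: Proofs

The constants $c,C>0$ do not depend on $n$ and may change from line to line. The symbol $\mathbb E_V$ averages over $V$ only. Put $H=f_0\Sigma$, $\epsilon_n=n^{-1/4}\sqrt{\log n}$ and $\varphi(z)=z-1-\log z$.

### A.1 Technical lemmas

Define
$$U_n(\beta)=n^{-1/2}\sum_{i=1}^n\big\{x_i\psi_\tau(e_i(\beta))-\mathbb E\,x\psi_\tau(e(\beta))\big\},\qquad S_n=U_n(\beta_0).$$

**Lemma 1 (Score process).**

*(a) $\sup_\beta\|U_n(\beta)\|=O_P(1)$. For all $n$ and $\delta>0$, $\mathbb E\sup_{\|\beta-\beta_0\|\le\delta}\|U_n(\beta)-S_n\|\le C\sqrt\delta$.*

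*(b) For each fixed $B$, $\sup_{\|\beta-\beta'\|\le B/\sqrt n}\|U_n(\beta)-U_n(\beta')\|=O_P(\epsilon_n)$.*

*(c) Let $\delta_n\to0$ and $n\delta_n\to\infty$, and put $\alpha_n(v)=\delta_n^{-1/2}\{U_n(\beta_0+\delta_nv\iota)-S_n\}$. Then $(S_n,\alpha_n)$ converges weakly, uniformly on compact sets, to $(\sqrt\omega\,\Sigma^{1/2}\mathbf Z,\sqrt{f_0}\,\Sigma^{1/2}\mathbf W)$. Here $\mathbf Z$ is standard normal and $\mathbf W$ is an independent two-sided Brownian motion in $\mathbb R^d$. The convergence extends jointly to $\mathbb E_V\alpha_n(tV)$ and $\mathbb E_V\int_0^{tV}\alpha_n$, uniformly for bounded $t$.*

*Proof.* We use two maximal inequalities for the empirical process $\mathbb G_n$ over a class whose uniform covering numbers, relative to an envelope $G$, grow polynomially. The first is $\mathbb E\sup_g|\mathbb G_ng|\le C(\mathbb EG^2)^{1/2}$ (van der Vaart & Wellner, 1996, Theorem 2.14.1). The second applies when $G$ is constant and $\sup_g\mathbb Eg^2\le\sigma^2$ with $\sigma$ small. It states that
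$$\mathbb E\sup_g|\mathbb G_ng|\le C\big\{\sigma\sqrt{\log(1/\sigma)}+n^{-1/2}\log(1/\sigma)\big\}$$
(Chernozhukov et al., 2014, Corollary 5.1).

Each coordinate of $x\psi_\tau(e(\beta))$ ranges over a bounded VC class, and it remains VC after subtracting its value at $\beta_0$. For $\|\beta-\beta_0\|\le\delta$, these differences have envelope $C\mathbb I(|\varepsilon|\le C\delta)$. Since $f$ is bounded, the first inequality gives (a). The second, with $\sigma^2=Cn^{-1/2}$, gives (b).

In (c), for $v$ in a compact set, the envelopes are bounded in $L^2$ and are uniformly $o(\sqrt n)$. The increments have second moment at most $C|v-v'|$, and the VC index is bounded. The covariances converge to those stated, and the covariance with $S_n$ is $O(\sqrt{\delta_n})$. These are the conditions of the central limit theorem for classes changing with $n$ (van der Vaart & Wellner, 1996, Theorem 2.11.22).

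By (a), the contribution of $|V|>B$ to either average has expected supremum at most $C\mathbb E[|V|^{3/2};|V|>B]$ for $B\ge1$. The same bound holds for the limit. Truncating and letting $B\to\infty$ proves the last assertion. ∎

The function $\beta\mapsto\mathbb EL_h(e(\beta))$ has gradient and Hessian
$$\mathbb E\big[x\{F_h(q+x^\top(\beta-\beta_0))-\tau\}\big],\qquad \mathbb E\big[xx^\top f_h(q+x^\top(\beta-\beta_0))\big]. \tag{A.1}$$
The Hessian is uniformly positive definite on compact sets of $(\beta,h)$ and equals $H+O(\|\beta-\beta_0\|+h)$. The gradient at $\beta_0$ is $O(h^2)$, because $f$ is Lipschitz and $\mathbb EV=0$.

**Lemma 2 (Loss expansion).** *Let $A_n(\beta,h)=\sum_i\{L_h(e_i(\beta))-L_h(\varepsilon_i)\}$, $b=\sqrt n(\beta-\beta_0)$ and $\bar h_n=o(n^{-1/4})$. Uniformly in $h\le\bar h_n$,*
$$A_n\ge c\|b\|^2-O_P(1)\ \text{ for bounded }\beta,\qquad A_n=\tfrac12b^\top Hb-b^\top S_n+o_P(1)\ \text{ for bounded }b .$$
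*For $h=0$, the last remainder is $O_P(\epsilon_n)$.*

*Proof.* Integration along the segment from $\beta_0$ to $\beta$ gives
$$A_n-\mathbb EA_n=-b^\top\int_0^1\mathbb E_VU_n\big(\beta_0+s(\beta-\beta_0)+hV\iota\big)\,ds .$$
Apply Lemma 1(a) to this term and Taylor's formula, with (A.1), to $\mathbb EA_n$. For $h=0$, use Lemma 1(b). ∎

By the symmetry of $K$, we have $L_h=\rho_\tau+D_h$ with $D_h(e)=hD(e/h)$. Put $G(\eta)=M(\beta,\theta,h)-M(\beta,\theta,0)$.

**Lemma 3 (Effect of smoothing).** *We have $\log Z(\theta,h)=-\log(\omega\theta)+\zeta(\theta h)$, where, as $\lambda\downarrow0$,*
$$\zeta(\lambda)=-\frac{\omega\mu_2}2\lambda^2+\omega\Big(\frac{\mu_3}{12}+\frac12\int D^2\Big)\lambda^3+O(\lambda^4).$$
*Near $\eta_0$,*
$$G(\eta)=c_ph^p+o(h^p)+O\big(h^2\{\|\beta-\beta_0\|+|\theta-\theta_0|\}\big).$$
*This holds with $p=2$ always, and with $p=3$ for the error laws of Theorem 2(3).*

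*Proof.* Fubini's theorem gives $\int D=\mu_2/2$, $\int_0^\infty vD(v)\,dv=\int\rho_\tau D=\mu_3/12$ and $\int v^2D(v)\,dv<\infty$. Since $Z(\theta,0)=1/(\omega\theta)$, the substitution $e=hv$ gives
$$e^{\zeta(\lambda)}=1+\omega\lambda\int e^{-\lambda\rho_\tau(v)}\big(e^{-\lambda D(v)}-1\big)\,dv .$$
The integrand is $-\lambda D+\lambda^2(\rho_\tau D+D^2/2)+O(\lambda^3(1+v^2)D)$. This proves the expansion of $\zeta$.

Next, $G(\eta)=\theta\,\mathbb ED_h(e(\beta))+\zeta(\theta h)$. Since $f$ is Lipschitz,
$$\mathbb ED_h(e(\beta))=h^2\int D(v)f(q+hv)\,dv+O(h^2\|\beta-\beta_0\|).$$
The integral is $\mu_2f_0/2+O(h)$. If the one-sided derivatives exist, dominated convergence refines this to $\mu_2f_0/2+\Delta\mu_3h/12+o(h)$. Collect terms, using $\omega\theta_0=rf_0$. ∎

**Lemma 4 (Localization).** *Let $\mathcal S$ be a nonempty, relatively closed subset of $\mathbb R^d\times(0,\infty)\times[0,\infty)$. Suppose that $h$ is bounded on $\mathcal S$, or that $\tau<1/2$ and $\iota^\top\beta$ is bounded below on $\mathcal S$.*

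*(a) For each $B$, there is a compact subset of $\mathcal S$ that contains $\mathcal S\cap\{M\le B\}$ and, almost surely for large $n$, $\mathcal S\cap\{M_n\le B\}$.*

*(b) If $M(\eta')<\min_{\mathcal S}M$ for some $\eta'$ with bandwidth in $\mathcal H$, then almost surely $\Pi_n(\mathcal S)\le e^{-cn}$ for large $n$.*

*Proof.* We start from a standard envelope for log-concave densities. Let $g$ have maximum $\bar g$ at $z$, and write $g(e)=\bar ge^{-s}$. Integrating between $z$ and $e$ gives $1\ge\bar g|e-z|(1-e^{-s})/s$. Since $s/(1-e^{-s})\le1+s$,
$$-\log g(e)\ge-1-\log\bar g+\bar g|e-z| .$$
The mode of $f_{\rm SQR}$ is $hv_\tau$, where $\mathbb P(V\le v_\tau)=1-\tau$.

The map $(a,b)\mapsto\mathbb E|ay-x^\top b|$ is a norm, and its empirical version converges uniformly on the unit sphere. Thus, almost surely for large $n$ and all $\eta$,
$$M_n(\eta)\ge-1-\log\bar g+c\,\bar g\,(1+\|\beta+hv_\tau\iota\|), \tag{A.2}$$
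where $\bar g=\max_ef_{\rm SQR}(e;\theta,h)$. The same bound holds for $M$. In particular, the likelihood is bounded and the posterior is proper for large $n$.

On a sublevel set, (A.2) bounds $\bar g$ away from 0 and $\infty$, and bounds $\beta+hv_\tau\iota$. Either hypothesis on $\mathcal S$ then bounds both $\beta$ and $h$, because $v_\tau>0$ when $\tau<1/2$.

To bound $\theta$, write
$$1/\bar g=\int\exp\big[-\theta\{L_h(hv_\tau+e)-L_h(hv_\tau)\}\big]\,de .$$
The expression in braces is positive for $e\ne0$ and at most $\rho_\tau(e)$. It is nonincreasing in $h$, since $L_h(e)=hL_1(e/h)$ and $L_1$ is convex. Hence $\bar g\le\omega\theta$, and $\bar g\to\infty$ as $\theta\to\infty$, uniformly for bounded $h$. This proves (a).

Since $L_h(e)$ is Lipschitz in $(e,h)$, $M_n\to M$ uniformly on compact sets, almost surely. With (a), this gives $\inf_{\mathcal S}M_n\to\min_{\mathcal S}M$. Compare the integral of $e^{-nM_n}$ over $\mathcal S$ with its integral over a small neighborhood of $\eta'$. That neighborhood has prior mass $e^{-o(n)}$, and (b) follows. ∎

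The next proof uses a one-dimensional form of the contact-set argument behind the Alexandrov–Bakelman–Pucci estimate.

**Lemma 5 (One-sided levels).** *For every $B$, the one-sided levels with $r(\tau)>B$ have positive measure in every neighborhood of 0 and of 1.*

*Proof.* By reflection it suffices to treat 0. Translate so that $F(0)=1/2$. For $s>0$, let
$$\Gamma(s)=\min_{t\le0}\{F(t)+s|t|\}.$$
Let $t_s$ be the smallest minimizer, and put $\tau_s=F(t_s)$. The function $\Gamma$ is concave and $\Gamma(0+)=0$. Thus $\tau_s\to0$, $s|t_s|\to0$ and $t_s\to-\infty$ as $s\downarrow0$. For small $s$, the minimizer is interior and $f(t_s)=s$.

For all but countably many $s$, $\Gamma$ is differentiable at $s$. The minimizer is then unique and $\Gamma'(s)=|t_s|$. If also $\tau_s<1/4$, the level $\tau_s$ is one-sided. Indeed, if $t_s+t\le0$, add the two inequalities $F(t_s\pm t)>\tau_s\pm st$. Otherwise $F(t_s+t)>1/2>2\tau_s$.

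Since $(\Gamma(s)/s)'=-\tau_s/s^2$ almost everywhere, for $s<s_0$ we have
$$|t_s|\le\frac{\Gamma(s)}s=\frac{\Gamma(s_0)}{s_0}+\int_s^{s_0}\frac{\tau_v}{v^2}\,dv . \tag{A.3}$$
Put $I(t)=\int_{-\infty}^tF$. Then $R(\tau_s)=\tau_s(\mathbb Eu+|t_s|)+I(t_s)$, so
$$1/r(\tau_s)\le o(1)+2sI(t_s)/\tau_s .$$

Suppose that $r(\tau_s)\le B$ for almost every small $s$. Then $\tau_s\le CsI(t_s)$ for those $s$. Since $I(t_s)\to0$, we get $\tau_s\le s$, and (A.3) gives $|t_s|\le C+\log(1/s)$. Consequently $F(-C-\log(1/s))\le s$ for almost every small $s$, so $F$ has an exponentially bounded lower tail.

It follows that $I(t_s)\le\sqrt{\tau_s}\int_{-\infty}^0\sqrt F\le C\sqrt{\tau_s}$. This improves the bound on $\tau_s$ to $\tau_s\le Cs^2$. Now (A.3) makes $t_s$ bounded, a contradiction.

So every interval $(0,s_0)$ contains a non-null set of $s$ for which $\tau_s$ is one-sided and $r(\tau_s)>B$. The map $f\circ F^{-1}$ is locally Lipschitz and sends $\tau_s$ to $s$. The corresponding set of levels therefore cannot be null. ∎

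### A.2 Proofs for the scale

*Proof of Proposition 1.* Choose a deterministic $\bar h_n=o(n^{-1/4})$ with $\mathbb P(\tilde h\le\bar h_n)\to1$. On compact sets, $M_n(\cdot,\cdot,\tilde h)$ converges uniformly to $M(\cdot,\cdot,0)$. The argument of Lemma 4 therefore concentrates the posterior on any neighborhood of $(\beta_0,\theta_0)$.

Let $\tilde\theta=n/\sum_iL_{\tilde h}(\varepsilon_i)$, which tends to $\theta_0$, and put $w=\sqrt n(\theta-\tilde\theta)$. The negative log-likelihood, relative to its value at $(\beta_0,\tilde\theta)$, is
$$n\varphi(\theta/\tilde\theta)+\theta A_n(\beta,\tilde h)+n\{\zeta(\theta\tilde h)-\zeta(\tilde\theta\tilde h)\}.$$
By Lemma 3, the last term is $O(\sqrt n\,\bar h_n^2|w|+n\bar h_n^4)=o(1+|w|)$. By Lemma 2, the sum is at least $c(\|b\|^2+w^2)-O_P(1)$ on the neighborhood. For bounded $(b,w)$ it equals
$$\frac{w^2}{2\theta_0^2}+\theta_0\big(\tfrac12b^\top Hb-b^\top S_n\big)+o_P(1). \tag{A.4}$$
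The lower bound controls the tails, so the posterior of $b$ approaches $\mathcal N(H^{-1}S_n,(\theta_0H)^{-1})$ in total variation.

The standard representation $\sqrt n(\hat\beta_0-\beta_0)=H^{-1}S_n+o_P(1)$ (Koenker, 2005) has limiting covariance $\omega f_0^{-2}\Sigma^{-1}=r(\theta_0H)^{-1}$. This gives the coverage formula. For a plug-in scale, omit $w$ and replace $\theta_0$ by $\theta^*$. ∎

*Proof of Theorem 1.* Integration by parts gives
$$R(\tau)=\int_{\mathbb R}\{\min(F(t),\tau)-\tau F(t)\}\,dt .$$
By Tonelli's theorem, $\int_0^1R=\frac12\int F(1-F)$, which is finite. The substitution $\tau=F(t)$ gives $\int_0^1rR=\int F(1-F)$. This proves part 1.

For part 2, put $g=f\circ F^{-1}$. Its derivative $(\log f)'\circ F^{-1}$ is nonincreasing, so $g$ is concave. Being nonnegative, it satisfies $g(v)\ge g(\tau)\{\min(v,\tau)-v\tau\}/\omega$. Hence
$$R(\tau)=\int_0^1\frac{\min(v,\tau)-v\tau}{g(v)}\,dv\le\frac\omega{f_0}.$$
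Equality forces $f=f_0F/\tau$ to the left of $q$ and $f=f_0(1-F)/(1-\tau)$ to the right. These equations characterize the ALD.

Part 3 follows from Lemma 5. ∎

### A.3 Proofs for the bandwidth posterior

*Proof of Theorem 2.* Part 1 is trivial if $0\notin\mathcal H$. Otherwise $\mathcal H$ contains arbitrarily small positive numbers, and (2) gives a point $\eta'$ in the support with $M(\eta')<M(\eta_0)$. By Lemma 4(a), $\min_{h\le\delta}M\to M(\eta_0)$ as $\delta\downarrow0$. Apply Lemma 4(b).

For parts 2 and 3, we follow the likelihood-ratio method of Ibragimov and Has'minskii (1981). Take $p=2$ and $p=3$ respectively, so that $c_p>0$. By (A7) and Lemma 4, we may restrict attention to a small fixed neighborhood $\mathcal U$ of $\eta_0$.

Let $\theta_n=n/\sum_i\rho_\tau(\varepsilon_i)$. Then $\theta_n\to\theta_0$ almost surely. If $p=3$, the Marcinkiewicz–Zygmund strong law gives $\theta_n-\theta_0=o(n^{-1/3})$. Use the coordinates
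$$b=\sqrt n(\beta-\beta_0),\qquad w=\sqrt n(\theta-\theta_n),\qquad t=n^{1/p}h,\qquad s^2=\|b\|^2+w^2+t^p .$$
With $N_n(\beta,h)=\sum_i\{D_h(e_i(\beta))-\mathbb ED_h(e(\beta))\}$, we have the exact decomposition
$$\Lambda_n:=n\{M_n(\eta)-M_n(\beta_0,\theta_n,0)\}=n\varphi(\theta/\theta_n)+\theta A_n(\beta,0)+nG(\eta)+\theta N_n(\beta,h).$$

*Step 1: Drift.* The cross term in Lemma 3, multiplied by $n$, equals $t^2(\|\beta-\beta_0\|+|\theta-\theta_0|)$ when $p=2$. When $p=3$, it is at most
$$\sqrt h\,t^{3/2}(\|b\|+|w|)+t^2n^{1/3}|\theta_n-\theta_0| .$$
In both cases $nG=c_pt^p+o_P(1)$ for bounded $s$. For any $\epsilon>0$, a small enough $\mathcal U$ also gives $|nG-c_pt^p|\le\epsilon(1+s^2)$ throughout $\mathcal U$, with probability tending to one.

*Step 2: Noise.* Since $D_h(e)=-\mathbb E_V\int_0^{hV}\psi_\tau(e-v)\,dv$ and $\mathbb EV=0$,
$$N_n(\beta,h)=-\sqrt n\;\mathbb E_V\int_0^{hV}\iota^\top\{U_n(\beta+v\iota)-S_n\}\,dv . \tag{A.5}$$
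Lemma 1(a) therefore gives
$$\mathbb E\sup_{\|\beta-\beta_0\|\le\delta,\ h\le\delta}|N_n|\le C\sqrt n\,\delta^{3/2}. \tag{A.6}$$
On $\mathcal U\cap\{\|b\|^2+t^p\le B^2\}$, both $\|\beta-\beta_0\|$ and $h$ are at most $(B^2/n)^{1/3}$. The expected supremum of $|N_n|$ there is thus at most $CB$. Summing over $B=1,2,4,\dots$ shows that $\sup_{\mathcal U}|N_n|/(1+s^{3/2})=O_P(1)$. Together with Step 1 and Lemma 2, this yields
$$\Lambda_n\ge cs^2-O_P(1)\quad\text{on }\mathcal U. \tag{A.7}$$

Now let $s$ be bounded. If $p=2$, (A.6) gives $N_n=O_P(n^{-1/4})$. If $p=3$, (A.5) and Lemma 1(b) give
$$N_n(\beta,h)-N_n(\beta_0,h)=O_P(n^{1/6}\epsilon_n)=o_P(1).$$
By Lemma 1(c) with $\delta_n=n^{-1/3}$, the process $N_n(\beta_0,tn^{-1/3})$ converges weakly to $-\sqrt{f_0}\,\mathbb B(t)$.

*Step 3: Integration.* For bounded $s$, $\Lambda_n$ equals (A.4) plus $c_pt^p$, with the further term $\theta_0N_n(\beta_0,tn^{-1/3})$ when $p=3$. In the new coordinates, the prior density is proportional to $t^{a-1}$ times a factor that is bounded on $\mathcal U$ and tends to one for bounded $s$.

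By (A.7), the posterior mass outside a box of side $B$ tends to zero in probability as $n\to\infty$ and then $B\to\infty$. On each box, the posterior factorizes up to a factor $1+o_P(1)$, and its factors in $b$ and $t$ are those stated. Finally, $\mathbb E\sup_{t\le B}|\mathbb B(t)|=CB^{3/2}$, so dyadic summation gives $\mathbb B(t)=O(1+t^2)$ almost surely. The limit density is therefore integrable, and we may let $B\to\infty$. ∎

*Proof of Proposition 2.* For part 1, write
$$M(\eta)-M(\eta_0)=\varphi(\theta/\theta_0)+\theta\,\mathbb E\{\rho_\tau(e(\beta))-\rho_\tau(\varepsilon)\}+G(\eta).$$
By (A.1), Lemma 3 and the inequality $h^2z\le\sqrt h\,(h^3+z^2)$, this is at least $c(\|\beta-\beta_0\|^2+|\theta-\theta_0|^2+h^p)$ near $\eta_0$. By Lemma 4(a), all minimizers over $\{h\le\bar h\}$ tend to $\eta_0$ as $\bar h\downarrow0$. They therefore equal $\eta_0$ for small $\bar h$.

For part 2, let $M_A$ be the criterion when $\varepsilon$ has the law of $A$. Convexity of $L_h$ gives $M\ge M_A$, with equality at $\eta_0$. Gibbs' inequality gives $M_A(\eta)>M_A(\eta_0)$ for $\eta\ne\eta_0$, which proves (A7). A scale mixture can be written as $\varepsilon=SA$, with $S>0$ independent of $A$ and $\mathbb ES=1$. Jensen's inequality, conditionally on $A$, then gives the hypothesis.

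For Student errors, with $\Gamma$ now the gamma function,
$$r(1/2)=\frac1{2f_0\mathbb E|u|}=\frac\pi2\,\frac{\Gamma(\nu/2)^2}{\Gamma((\nu-1)/2)\,\Gamma((\nu+1)/2)} .$$
This equals 1 at $\nu=2$. It is strictly increasing because the digamma function is strictly concave.

Let $\nu\le2$ and $m=\mathbb E|u|$. Let $\ell(t)$ be the log ratio of the density of $|u|$ to the exponential density with mean $m$. Then $\ell(0)=-\log r(1/2)\ge0$, $\ell(\infty)=\infty$, and $\ell'(t)$ has the sign of $t^2-(\nu+1)mt+\nu$. So $\ell$ is negative on exactly one bounded interval.

Subtract from a convex function its chord over that interval. The result, multiplied by the difference of the two densities, is nonnegative. The densities have equal masses and means, so $|u|$ dominates $|A|$ in convex order; this is the cut criterion of Karlin and Novikoff (1963). Applying it to $\{g(t)+g(-t)\}/2$ verifies the hypothesis of part 2. For $\nu=2$, the conclusion also follows from the fact that the log-concave projection of $t_2$ is Laplace (Dümbgen et al., 2011). ∎

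### A.4 Proofs for posterior inconsistency

*Proof of Theorem 3.* Part 1 is Lemma 5 with $B=1$.

In part 2, $f$ decreases strictly with distance from its center. For $\tau<1/2$, therefore,
$$F(q+t)+F(q-t)-2\tau=\int_0^t\{f(q+v)-f(q-v)\}\,dv>0 .$$
Theorem 1(2) gives $r(\tau)>1$, because an ALD with $\tau\ne1/2$ is not symmetric.

For part 3, let $\mathcal S_\delta=\{\eta:h\in\mathcal H,\ \iota^\top\beta\ge\iota^\top\beta_0-\delta\}$. By Lemma 4(a), $M$ attains its minimum on $\mathcal S_0$ at some $\eta_1$, with bandwidth $h_1$.

Suppose first that $h_1>0$. Averaging the one-sided inequality over $t=h_1|V|$ gives $F_{h_1}(q)>\tau$, so $q(h_1)<q$. The coefficient of $\eta_1$ is then different from $\beta_{h_1}$, and replacing it by $\beta_{h_1}$ lowers $M$ strictly. If instead $h_1=0$, then $\eta_1=\eta_0$, and (2) gives a point of the support with smaller $M$.

In both cases some $\eta'$ in the support has $M(\eta')<\min_{\mathcal S_0}M$. By Lemma 4(a), $\min_{\mathcal S_\delta}M\to\min_{\mathcal S_0}M$ as $\delta\downarrow0$. Lemma 4(b) now gives part 3.

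For part 4, take $u\sim\mathcal N(0,\sigma^2)$, absorbing any mean into $\gamma$. No density $f_{\rm SQR}$ is normal, since its tails are exponential. By Gibbs' inequality and Lemma 4(a), the minimum of $M$ over $\{\iota^\top\beta\ge-B\}$ is strictly larger than $\frac12\log(2\pi e\sigma^2)$.

Let $h\to\infty$ in $\mathcal H$, with $\beta=\gamma-hv_\tau\iota$ and $\theta=h/\{\sigma^2K(v_\tau)\}$. Then
$$\theta\{L_h(hv_\tau+z)-L_h(hv_\tau)\}=\frac1{\sigma^2K(v_\tau)}\int_0^z(z-s)K(v_\tau+s/h)\,ds\ \to\ \frac{z^2}{2\sigma^2}.$$
These convex functions are at most $Cz^2$, and for large $h$ they are at least $c|z|$ on $|z|\ge1$. Dominated convergence gives $M\to\frac12\log(2\pi e\sigma^2)$ along this sequence, and Lemma 4(b) applies. The case $\tau>1/2$ follows by reflection. ∎

*Proof of Proposition 3.* Under any error law satisfying (A2), minimizers of $M$ have the form $\beta=\gamma+z\iota$. So write $\vartheta=(z,\theta,h)$ and $g_\vartheta(u)=f_{\rm SQR}(u-z;\theta,h)$. Let $\vartheta^*$ be a minimizer under $f$. Its bandwidth is positive by (2).

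Put $f_1=(1-\epsilon)f+\epsilon g_{\vartheta^*}$. Since $M$ is linear in the error density,
$$M_{f_1}(\vartheta)-M_{f_1}(\vartheta^*)\ge\epsilon\,\mathrm{KL}(g_{\vartheta^*},g_\vartheta)\ge\epsilon\int\big(\sqrt{g_\vartheta}-\sqrt{g_{\vartheta^*}}\big)^2 . \tag{A.8}$$

Up to nonzero factors and additive constants, the three scores at $\vartheta^*$ are the continuous functions
$$L_h(u-z),\qquad L_h'(u-z),\qquad \mathbb E[V\,\mathbb I(hV>|u-z|)] .$$
The first is unbounded. The second is bounded with different limits at $\pm\infty$. The third is nonconstant and vanishes at $\pm\infty$. So they are linearly independent modulo constants.

The parameter is also identified, since the tail slopes of $\log g_\vartheta$ determine $\theta$, and its second derivative then determines $(z,h)$. Fatou's lemma near $\vartheta^*$, and continuity elsewhere, show that (A.8) is at least $c\|\vartheta-\vartheta^*\|^2$ on any given compact set.

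Let $q_1$ be the $\tau$-quantile of $f_1$. Choose $\xi\in C_c^\infty$ orthogonal to 1 and to the three scores, with $\int_{-\infty}^{q_1}\xi\ne0$. This is possible because the indicator of a half-line does not agree almost everywhere with a continuous function. For small $\delta>0$, the density $f_2=f_1+\delta\xi$ satisfies (A2) and $f_2\ge f_1/2$, and its $\tau$-quantile differs from $q_1$. By (A.2), its minimizers lie in a compact set that does not depend on $\delta$.

Finally, $M_{f_2}-M_{f_1}=\delta\theta\,\mathbb E\,\Xi(z+hV)$, where $\Xi(z)=\int\rho_\tau(u-z)\xi(u)\,du$ satisfies $\Xi''=\xi$. This difference is $C^2$ in $\vartheta$, with zero gradient at $\vartheta^*$. On the compact set, it therefore deviates from its value at $\vartheta^*$ by at most $C\delta\|\vartheta-\vartheta^*\|^2$. For small $\delta$, $\vartheta^*$ is the unique minimizer under both $f_1$ and $f_2$. Lemma 4 completes the proof. ∎

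### A.5 Proof for cross-validation

*Proof of Theorem 4.* Let $m=n/J$. Let $U^{(j)}$ be the score process of fold $j$, normalized by $\sqrt m$, and put
$$S_j=U^{(j)}(\beta_0),\qquad T_j(h)=\mathbb E_VU^{(j)}(\beta_0+hV\iota)-S_j .$$
A bar denotes an average over folds, and the subscript $-j$ omits fold $j$. Lemma 1(a) gives
$$\mathbb E\sup_{h\le\delta}\|T_j(h)\|\le C\sqrt\delta . \tag{A.9}$$
By dominated convergence, $F_h(q)=\tau+\frac12\mu_2f'(q)h^2+o(h^2)$. Hence $q(h)-q=-\kappa h^2+o(h^2)$. By continuity and the hypothesis, $|q(h)-q|\ge ch^2$ on $[0,\bar h]$.

*Step 1: A preliminary rate.* By (A.1) and Lemma 1(a), the average training loss at $\beta$ exceeds that at $\beta_h$ by at least
$$c\|\beta-\beta_h\|^2-O_P(n^{-1/2})\|\beta-\beta_h\|,$$
uniformly for $\|\beta-\beta_h\|\le1$ and $h\le\bar h$. Convexity gives $\sup_h\|\hat\beta_h^{(-j)}-\beta_h\|=O_P(n^{-1/2})$. Lemma 2, applied to the check loss on each test fold, then gives
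$$\mathrm{CV}(h)-\mathrm{CV}(0)\ge cnh^4-O_P(1).$$
Thus $\hat h=O_P(n^{-1/4})$. All remainders below are uniform over $h\le Bn^{-1/4}$, for any fixed $B$.

*Step 2: Linearization.* The training score vanishes at $\hat\beta_h^{(-j)}$ when $h>0$. When $h=0$ its sum is $O(1)$, because almost surely at most $d$ residuals are zero.

Multiply the average score by $\sqrt m$. By Lemma 1(b), its centered part is $\bar S_{-j}+\bar T_{-j}(h)+O_P(\epsilon_n)$. By (A.1), its population part is $-\sqrt m\,H(\hat\beta_h^{(-j)}-\beta_h)+O_P(n^{-1/4})$. With $\mathbf a(h)=\sqrt m(\beta_h-\beta_0)$, we obtain
$$\sqrt m\,(\hat\beta_h^{(-j)}-\beta_0)=\mathbf a(h)+H^{-1}\{\bar S_{-j}+\bar T_{-j}(h)\}+O_P(\epsilon_n). \tag{A.10}$$

*Step 3: Cancellation across folds.* Put $z_j=\mathbf a(h)+H^{-1}\bar T_{-j}(h)$. Lemma 2 and (A.10) give
$$\mathrm{CV}(h)-\mathrm{CV}(0)=\sum_j\big\{z_j^\top(\bar S_{-j}-S_j)+\tfrac12z_j^\top Hz_j\big\}+O_P(\epsilon_n).$$
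We have
$$\bar S_{-j}-S_j=-\frac J{J-1}(S_j-\bar S),\qquad \bar T_{-j}=\frac{J\bar T-T_j}{J-1}.$$
The first vectors sum to zero over $j$. Hence $\mathbf a(h)$ and $\bar T$ drop out of the linear term.

By (A.9), the quadratic term is
$$\tfrac n2f_0\{q(h)-q\}^2+O_P\big(n^{-1/8}\|\mathbf a(h)\|+n^{-1/4}\big).$$
Also $n^{-1/8}\|\mathbf a\|\le n^{-1/16}\|\mathbf a\|^2+n^{-3/16}$, and $3/16>1/7$. Therefore
$$\mathrm{CV}(h)-\mathrm{CV}(0)=\frac J{(J-1)^2}\sum_j(S_j-\bar S)^\top H^{-1}T_j(h)+\big\{\tfrac12f_0\kappa^2+o_P(1)\big\}nh^4+o_P(n^{-1/7}). \tag{A.11}$$

*Step 4: The limit.* Set $h=tn^{-2/7}$ and multiply (A.11) by $n^{1/7}$. Dyadic summation in (A.9) gives
$$\mathbb E\sup_{t\ge B}\,t^{-4}n^{1/7}\|T_j(tn^{-2/7})\|\le CB^{-7/2}.$$
The quartic term therefore dominates for large $t$, and $n^{2/7}\hat h=O_P(1)$.

The folds are independent. By Lemma 1(c), the rescaled criterion converges weakly on compact sets to
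$$\frac J{(J-1)^2}\sqrt{\frac\omega{f_0}}\ \sum_j(\mathbf Z_j-\bar{\mathbf Z})^\top\mathbb W_j(t)+\tfrac12f_0\kappa^2t^4 .$$
Here the $\mathbf Z_j$ are standard normal vectors, the coordinates of the $\mathbb W_j$ are copies of $\mathbb W$, and all are independent. Conditioning on the $\mathbf Z_j$ shows that the sum has the law of $\chi\,\mathbb W$. The variable $\chi^2=\sum_j\|\mathbf Z_j-\bar{\mathbf Z}\|^2$ is chi-squared with $d(J-1)$ degrees of freedom and is independent of $\mathbb W$.

The limit has continuous paths that tend to infinity, so it attains its minimum. A continuous Gaussian process on a $\sigma$-compact metric space, whose increments between distinct points have nonzero variance, almost surely has at most one minimizer (Kim & Pollard, 1990, Lemma 2.6). This applies conditionally on $\chi$, because
$$\mathbb W(t)=\int\operatorname{sgn}(v)\,\mathbb P(tV>|v|)\,dW(v)$$
and the integrands differ for different $t$.

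The process $e^{s/2}\mathbb W(e^{-s})$ is stationary and Gaussian, and its covariance at lag $s$ is $O(e^{-|s|/2})$. It is therefore ergodic. So $\mathbb W(t)<-\sqrt t$ for arbitrarily small $t$, and the minimizer is positive.

Tightness, uniqueness and weak convergence on compact sets give convergence of the minimizers (van der Vaart & Wellner, 1996, Theorem 3.2.2). By Brownian scaling, the minimizer of $A\mathbb W(t)+Bt^4$ has the law of $(A/B)^{2/7}\operatorname{argmin}_t\{\mathbb W(t)+t^4\}$. This gives the stated constant.

Finally, (A.10) holds for the full sample with averages over all folds. Since $\bar T(\hat h)=O_P(n^{-1/8})$,
$$\hat\beta_{\hat h}-\hat\beta_0=\{q(\hat h)-q\}\iota+O_P(n^{-5/8})=-\kappa\hat h^2\iota+o_P(n^{-4/7}).\qquad ∎$$
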